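# ADDITIVE CERTAINTY EQUIVALENTS, PENALTY FUNCTIONS, AND FREE CONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For exponential utility the optimized certainty equivalent is additive over independent risks, so the penalty it induces splits over independent stochastic constraints. We ask which utilities have an additive certainty equivalent when independence may be replaced by another rule for summing bounded risks. The rule is arbitrary, except that adding a risk must lie, in stochastic dominance, between adding its worst and its best outcome.

For three times continuously differentiable utilities with negative second derivative, and stakes below a fixed bound, we solve this problem completely. On the range of the stakes, and up to a linear term, the utility is quadratic, exponential or logarithmic. In the last two cases the rule is unique: it is ordinary convolution for the exponential and Voiculescu's free convolution for the logarithm. For the logarithm we also find the exact threshold up to which the penalty splits, provided the individual penalties have interior solutions.

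**KEY WORDS:** Stochastic Programming; Certainty Equivalent; Penalty Functions; Stochastic Dominance; Logarithmic Utility; Free Convolution.

## 1. INTRODUCTION

Our starting point is the stochastic program

$$\text{(SP)}\qquad \inf\{g_0(x):\ g_i(x,b_i)\le 0,\ \ i=1,\dots,m\},$$

in which the parameters $b_i$ are random. Ben-Tal and Teboulle [1985], cited below as [BT], replace the constraints by the penalty

$$\Pi_u(x)=\sup_{y\ge0}\,S\Big(\sum_i y_i\,g_i(x,b_i)\Big),\qquad S(X)=\sup_\eta\{\eta+Eu(X-\eta)\}. \tag{1}$$

Here $u$ is a utility function. The functional $S$ is now called the *optimized certainty equivalent* (Ben-Tal and Teboulle [2007]).

It was designed to give every utility the advantages of the exponential one. It does so for the identity $S(X+c)=S(X)+c$, on which the duality theory of [BT] rests. The exponential utility has, however, the stronger property

$$S(X+Y)=S(X)+S(Y)\qquad\text{for independent }X,Y. \tag{2}$$

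This is what makes the penalty for independent constraints a sum of $m$ one-dimensional penalties ([BT, Theorem 3]). That theorem was not carried over to other utilities.

Two ingredients enter (2): the utility, and the rule that produces the law of the total from the laws of its parts. One may hope that each utility has its own rule, which serves it as independence serves the exponential. In this paper both ingredients are unknown.

Call a *sum rule* any map that assigns to two bounded laws $X,Y$ a bounded law $X\oplus Y$. We do not assume that it is commutative, associative, or derived from a joint distribution. We require only

$$\text{(M)}\qquad Y+x_{\min}\ \preceq\ X\oplus Y\ \preceq\ Y+x_{\max},$$

where $\preceq$ is first order stochastic dominance and $[x_{\min},x_{\max}]$ is the smallest interval carrying $X$. Put $\operatorname{osc}X=x_{\max}-x_{\min}$. Given $0<\delta\le\infty$, we ask for

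$$\text{(A)}\qquad S\big(y(X\oplus Y)\big)=S(yX)+S(yY)\quad\text{whenever } y\ge0,\ \ y(\operatorname{osc}X+\operatorname{osc}Y)<\delta .$$

As in (1), the same total must serve for all the multipliers $y$ concerned.

Our main result, Theorem 3, concerns $C^3$ utilities with $u''<0$. A sum rule satisfying (M) and (A) exists if and only if, on $(-\delta,\delta)$,

$$u''(t)=-r_0e^{-\theta t}\qquad\text{or}\qquad u''(t)=-\frac{r_0}{(1+\theta t)^2}.$$

Apart from the quadratic case $\theta=0$, the rule is unique. In the first family it is ordinary convolution. In the second it is *free convolution*, which describes the eigenvalues of a sum of large, independently rotated matrices (Voiculescu [1986], [1991]). So the pair formed by exponential utility and independence has exactly one non-quadratic counterpart. Free convolution emerges here from hypotheses that mention neither matrices nor operators.

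Earlier work on additivity in the economics of risk keeps independence fixed. Gerber [1974] singled out the exponential principle among premium principles based on utility. Mu, Pomatto, Strack and Tamuz [2024] showed that all monotone statistics that are additive over independent sums are mixtures of exponential certainty equivalents; see Whitmeyer [2026] for vector risks. Axioms for the class (1) itself are given by Blier-Wong, Lauzier and Van Oosten [2026].

In probability, the closest results are the classifications of notions of independence by Speicher [1997] and Muraki [2003]. These assume a universal, associative product of algebras with states. Condition (M) needs no such structure. It allows, for instance, all the convolutions that Benaych-Georges and Lévy [2011] construct between the classical and the free one.

The new part of our theorem is the necessity. The sufficiency rests on Voiculescu's addition formula, once the logarithmic certainty equivalent is recognized as an integrated $R$-transform. That integral is also the limit of rank one spherical integrals found by Guionnet and Maïda [2005].

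Two restrictions are essential. The logarithmic case requires $\delta<\infty$, and without (M) further utilities are additive for small stakes. We prove both statements, but we do not classify the rules that violate (M).

Section 2 collects preliminaries. Section 3 reduces (M) and (A) to an identity for two-point risks, which is solved in Section 4. Section 5 treats the logarithm, and Section 6 assembles the classification. Section 7 returns to (SP) and proves the free counterpart of [BT, Theorem 3].

## 2. SOME PRELIMINARIES ON SUMS OF RISKS

All random variables are bounded and are identified with their laws. Fix $0<\delta\le\infty$ and let

$$U_\delta=\{u\in C^3(-\delta,\delta):\ u(0)=0,\ u'(0)=1,\ u'>0,\ u''<0\}.$$

For $u\in U_\delta$ write

$$r_0=-u''(0),\qquad \ell(t)=\frac{t-u(t)}{r_0},\qquad k=\ell',\qquad c=k''(0).$$

Then $k(0)=0$, $k'(0)=1$ and $k'>0$.

If $\operatorname{osc}X<\delta$, the equation $Ek(X-\eta)=0$ has a unique root $\eta(X)$, and it lies in $[x_{\min},x_{\max}]$. By concavity this root attains the supremum defining $S(X)$. Hence

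$$S(X)=EX-r_0D(X),\qquad D(X)=\min_\eta E\ell(X-\eta). \tag{3}$$

Since $\ell(t)=t^2/2+o(t^2)$, we have

$$D(yX)=\tfrac12y^2\operatorname{Var}X+o(y^2)\qquad (y\to0). \tag{4}$$

Condition (M) gives $\operatorname{osc}(X\oplus Y)\le\operatorname{osc}X+\operatorname{osc}Y$, so both sides of (A) are defined. The following is immediate from (3) and (4).

**Proposition 1.** *For a rule satisfying (M), condition (A) holds if and only if means add under $\oplus$ and (A) holds with $D$ in place of $S$. In that case variances add as well.* □

Condition (M) holds for every rule that is monotone in $X$ and adds constants in the usual way. It also holds when $X\oplus Y$ is the ordinary sum under any joint distribution, however this is chosen from the marginals.

We use the following standard facts about free convolution (Voiculescu [1986], Bercovici and Voiculescu [1993]). Any bounded laws $X_1,\dots,X_m$ are the spectral laws of freely independent self-adjoint elements $A_1,\dots,A_m$ of a von Neumann algebra with a faithful normal tracial state $\tau$. For real $y_i$, the law of $\sum y_iA_i$ is the free convolution $y_1X_1\boxplus\dots\boxplus y_mX_m$. In such an algebra, $A\le B$ implies that the law of $A$ is stochastically dominated by that of $B$. Therefore $\boxplus$ satisfies (M).

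For $z<x_{\min}$ put $G_X(z)=E(X-z)^{-1}$. This function increases from $0$ to a limit $\bar y_X\in(0,\infty]$. Define

$$K_X(y)=\begin{cases}G_X^{-1}(y),&0<y<\bar y_X,\\ x_{\min},& y\ge\bar y_X,\end{cases}\qquad\qquad R_X(y)=K_X(y)+\frac1y .$$

The function $K_X$ is continuous and nondecreasing, and it is real analytic on $(0,\bar y_X)$. Also $R_X(0+)=EX$. For small $y$, $R_X(y)$ is the usual $R$-transform evaluated at $-y$. Its values near $0$ determine the law of $X$, and Voiculescu's addition formula reads

$$R_{X\boxplus Y}(y)=R_X(y)+R_Y(y)\qquad\text{for all sufficiently small }y>0. \tag{5}$$

## 3. AN IDENTITY FOR TWO-POINT RISKS

Add a small fair gamble to a two-point risk. To second order, the unknown rule then enters through only two numbers, and these do not depend on the multiplier.

**Lemma 1.** *Let $u\in U_\delta$, and let $\oplus$ satisfy (M) and (A). For every $q\in(0,1)$ there are numbers*

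$$\alpha=\alpha(q)\in[0,q],\qquad \beta=\beta(q)\in[0,1-q]$$

*such that*

$$\alpha k'(a)+\beta k'(a')+(1-\alpha-\beta)\,\frac{k(a)-k(a')}{a-a'}=1 \tag{6}$$

*whenever*

$$a'<0<a,\qquad a-a'<\delta,\qquad qk(a)+(1-q)k(a')=0. \tag{7}$$

**Proof.** Let $Y$ equal $1$ with probability $q$ and $0$ otherwise. Let $X=\pm1$ with equal probabilities, and put $Z_\varepsilon=(\varepsilon X)\oplus Y$.

By (M), the quantile functions of $Z_\varepsilon$ and $Y$ differ by at most $\varepsilon$. Realizing both laws by their quantile functions, we may write

$$Z_\varepsilon=Y+\varepsilon V,\qquad |V|\le1,$$

where $V$ depends on $\varepsilon$. Put

$$\alpha_\varepsilon=E[V^2Y]\in[0,q],\qquad \beta_\varepsilon=E[V^2(1-Y)]\in[0,1-q],\qquad \gamma_\varepsilon=E[VY].$$

Means add, so $EV=0$. Variances add, so $2\varepsilon\gamma_\varepsilon+\varepsilon^2(\alpha_\varepsilon+\beta_\varepsilon)=\varepsilon^2$. That is,

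$$\gamma_\varepsilon=\tfrac12\varepsilon(1-\alpha_\varepsilon-\beta_\varepsilon). \tag{8}$$

Fix a sequence $\varepsilon\downarrow0$ along which $(\alpha_\varepsilon,\beta_\varepsilon)$ converges, and call the limit $(\alpha,\beta)$.

Now let $a,a'$ satisfy (7), and put $t=a-a'$ and $W=tY+a'$. Then $W$ takes the values $a,a'$, and $Ek(W)=0$. Thus $D(tY)=E\ell(W)$. For small $\varepsilon$, monotonicity of $k$ places the root of $Ek(W+t\varepsilon V-\xi)=0$ in $|\xi|\le t\varepsilon$. Hence

$$D(tZ_\varepsilon)=\min_{|\xi|\le t\varepsilon}E\ell(W+t\varepsilon V-\xi).$$

By Taylor's formula, uniformly for $|\xi|\le t\varepsilon$, the last expectation equals

$$\begin{aligned}
D(tY)&+t\varepsilon\gamma_\varepsilon\,[k(a)-k(a')]+\tfrac12t^2\varepsilon^2\,[\alpha_\varepsilon k'(a)+\beta_\varepsilon k'(a')]\\
&-t\varepsilon\xi\gamma_\varepsilon\,[k'(a)-k'(a')]+\tfrac12\xi^2Ek'(W)+o(\varepsilon^2).
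\end{aligned}$$

The term linear in $\xi$ is $O(\varepsilon^3)$ by (8), and the quadratic one is least at $\xi=0$. Using (8) again,

$$D(tZ_\varepsilon)-D(tY)=\tfrac12t^2\varepsilon^2\Big[\alpha_\varepsilon k'(a)+\beta_\varepsilon k'(a')+(1-\alpha_\varepsilon-\beta_\varepsilon)\frac{k(a)-k(a')}{t}\Big]+o(\varepsilon^2).$$

For small $\varepsilon$ we have $t(1+2\varepsilon)<\delta$. By (A) and (4), the left side is then $D(t\varepsilon X)=\frac12t^2\varepsilon^2+o(\varepsilon^2)$. Passing to the limit along the chosen sequence gives (6). □

## 4. DETERMINATION OF THE UTILITY FUNCTION

In this section we use only the conclusion of Lemma 1. It is preserved when $k(t)$ is replaced by $-k(-t)$, provided we interchange $q$ with $1-q$ and $\alpha$ with $\beta$. We may therefore assume $c\ge0$.

The argument has two steps. Letting one outcome become rare leaves a continuum of candidates, running from the logarithm to the exponential. Continuing (6) analytically to infinite stakes then removes all but the two ends.

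For $c>0$ the candidates are as follows. Let

$$k_0(t)=\frac{t}{1-ct/2}\qquad(t<2/c),$$

and for $0<\kappa\le1$ let

$$k_\kappa(t)=\frac{2-\kappa}{c}\Big(Ee^{ctB/\kappa}-1\Big)\qquad(t\in\mathbb R).$$

Here $n=2(1-\kappa)/\kappa$. The variable $B$ has density $n(1-s)^{n-1}$ on $(0,1)$ if $\kappa<1$, and $B\equiv1$ if $\kappa=1$. In particular $k_1(t)=(e^{ct}-1)/c$.

Since $B>0$ and $\operatorname{ess\,sup}B=1$, these functions have the following properties.

(i) For $0\le\kappa\le1$, $k_\kappa$ is real analytic with positive derivative, and its range is $(-(2-\kappa)/c,\ \infty)$.

(ii) For $0\le\kappa\le1$, $k_\kappa'(t)\to0$ as $t\to-\infty$.

(iii) For $\kappa>0$, $k_\kappa'(t)/k_\kappa(t)\to c/\kappa$ as $t\to+\infty$.

**Lemma 2.** *If $c=0$, then $k(t)=t$ on $(-\delta,\delta)$. If $c>0$, there are $\kappa_+,\kappa_-\in[0,1]$ such that*

$$k=k_{\kappa_+}\ \text{ on }(0,\delta),\qquad k=k_{\kappa_-}\ \text{ on }(-\delta,0).$$

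*Moreover $\alpha(q)/q\to\kappa_+$ along a sequence $q\to0$, and $\beta(q)/(1-q)\to\kappa_-$ along a sequence $q\to1$.*

**Proof.** Choose a sequence $q\to0$ along which

$$\frac{\alpha}{q}\to\kappa\in[0,1],\qquad \frac{1-\alpha-\beta}{q}\to\nu\in[1-\kappa,\infty].$$

The lower bound on $\nu$ follows from $\beta\le1-q$.

Fix $a\in(0,\delta)$. For small $q$, condition (7) has a solution $a'=-qk(a)(1+o(1))$, and therefore $(k'(a')-1)/q\to-ck(a)$. Write (6) as

$$\alpha\,[k'(a)-1]+\beta\,[k'(a')-1]+(1-\alpha-\beta)\Big[\frac{k(a)-k(a')}{a-a'}-1\Big]=0 .$$

The first two terms are $O(q)$. If $\nu=\infty$, it follows that $k(a)=a$ for every $a\in(0,\delta)$, and so $c=0$. If $\nu<\infty$, then $\beta\to1$, and dividing by $q$ gives

$$\kappa\,[k'(a)-1]+\nu\Big[\frac{k(a)}a-1\Big]=c\,k(a),\qquad 0<a<\delta. \tag{9}$$

Suppose $c=0$ in (9). Then $f(a)=k(a)/a-1$ satisfies $\kappa af'+(\kappa+\nu)f=0$, where $\kappa+\nu\ge1$. The only solution bounded near $0$ is $f=0$.

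Suppose $c>0$. Comparing the terms of order $a$ in (9) gives $\nu=2(1-\kappa)$. If $\kappa=0$, then (9) says $k(a)(1-ca/2)=a$. This forces $\delta\le2/c$ and $k=k_0$.

If $\kappa>0$, we use $EB^j=j!/[(n+1)\cdots(n+j)]$. It shows that the Taylor coefficients $d_j$ of $k_\kappa$ satisfy

$$d_0=0,\qquad d_1=1,\qquad [\kappa j+2(1-\kappa)]\,d_j=c\,d_{j-1}\quad(j\ge2).$$

So $k_\kappa$ solves (9). Any other solution differs from it by a multiple of $|a|^{-n}e^{ca/\kappa}$, which does not tend to $0$ at the origin. Hence $k=k_\kappa$ on $(0,\delta)$.

For the negative half-interval, fix $a'\in(-\delta,0)$ and let $q\to1$. The same argument applies, with the roles of $(a,q,\alpha)$ and $(a',1-q,\beta)$ interchanged. □

**Lemma 3.** *If $c>0$, then either $\kappa_+=\kappa_-=0$ or $\kappa_+=\kappa_-=1$.*

**Proof.** Let $k_\pm=k_{\kappa_\pm}$, each on its full domain, and let $C_\pm=(2-\kappa_\pm)/c$. Fix $q$. By (i), the functions

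$$a(v)=k_+^{-1}\Big(\frac vq\Big),\qquad a'(v)=k_-^{-1}\Big(\frac{-v}{1-q}\Big)$$

are real analytic on the interval $-qC_+<v<(1-q)C_-$. For small $v>0$ they satisfy (7), and (6) becomes

$$(a-a')\big[\alpha k_+'(a)+\beta k_-'(a')-1\big]+(1-\alpha-\beta)\frac{v}{q(1-q)}=0. \tag{10}$$

By analyticity, (10) holds on the whole interval. This is a statement about the explicit functions $k_\pm$, so it does not matter that $a$ and $a'$ may leave $(-\delta,\delta)$.

Let $v\uparrow(1-q)C_-$. Then $a'\to-\infty$, while $a$ tends to the point $a_q$ with $k_+(a_q)=(1-q)C_-/q$. Dividing (10) by $a-a'$ and using (ii), we obtain $\alpha k_+'(a_q)=1$. Equivalently,

$$\frac{\alpha(q)}q\,(1-q)\,C_-\,\frac{k_+'(a_q)}{k_+(a_q)}=1 .$$

Suppose $\kappa_+>0$, and let $q\to0$ along the sequence of Lemma 2. Then $a_q\to\infty$, and (iii) gives $\kappa_+C_-\,c/\kappa_+=1$. This says $2-\kappa_-=1$. Thus

$$\kappa_+>0\ \Longrightarrow\ \kappa_-=1 .$$

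Next let $v\downarrow-qC_+$ in (10). Now $a\to-\infty$, and we obtain $\beta k_-'(a_q')=1$, where $k_-(a_q')=qC_+/(1-q)$. Letting $q\to1$ along the second sequence of Lemma 2 gives in the same way

$$\kappa_->0\ \Longrightarrow\ \kappa_+=1 .$$

The two implications prove the lemma. □

We have $k_1'(t)=e^{ct}$, $k_0'(t)=(1-ct/2)^{-2}$ and $u''=-r_0k'$. Lemmas 1–3, with the reflection undone if necessary, therefore prove the following.

**Theorem 1.** *Let $u\in U_\delta$, and suppose that some sum rule satisfies (M) and (A). Then one of the following holds throughout $(-\delta,\delta)$:*

$$\begin{aligned}
&\text{(Q)}\quad u''(t)=-r_0;\\
&\text{(E)}\quad u''(t)=-r_0e^{-\theta t},\quad\theta\ne0;\\
&\text{(L)}\quad u''(t)=-r_0(1+\theta t)^{-2},\quad 0<|\theta|\le1/\delta .
\end{aligned}$$

□

**Remark 1.** The proof used (M) and (A) only when $X$ is a small fair gamble and $Y$ takes the values $0$ and $1$.

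## 5. THE CASE OF LOGARITHMIC UTILITY

For $u(t)=\log(1+t)$ we denote the certainty equivalent by $L$. It is defined for every bounded $X$:

$$L(X)=\sup_{\eta<1+x_{\min}}\{\eta+E\log(1+X-\eta)\}.$$

Call $X$ *interior* if this supremum is attained. This is the case exactly when $\bar y_X>1$. The marginal utility at the optimum, $\rho=(1+X-\eta)^{-1}$, then has mean one, and we put

$$\chi(X)=1-\frac1{E\rho^2}=\frac{\operatorname{Var}\rho}{1+\operatorname{Var}\rho}\in[0,1).$$

If $X$ is not interior, we put $\chi(X)=1$.

**Lemma 4.** *For every bounded $X$:*

*(a) $L(yX)=\int_0^yR_X(s)\,ds$ for $y\ge0$.*

*(b) $R_X'(y)=-\chi(yX)/y^2$ for $y>0$, $y\ne\bar y_X$.*

*(c) The function $y\mapsto\chi(yX)$ is nondecreasing on $[0,\infty)$ and vanishes at $0$. On $[0,\bar y_X)$ it is continuous, and it is strictly increasing there unless $X$ is constant.*

*(d) If $\operatorname{osc}X<1$, then $X$ is interior and $\chi(X)\le\operatorname{osc}X$.*

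**Proof.** (a) For $y>0$, the substitution $\eta=1+yz$ gives

$$L(yX)=1+\log y+\sup_{z<x_{\min}}\{yz+E\log(X-z)\}.$$

For $y<\bar y_X$ the supremum is attained at $z=K_X(y)$. For $y\ge\bar y_X$ it equals $yx_{\min}+E\log(X-x_{\min})$, which is finite because $E(X-x_{\min})^{-1}=\bar y_X<\infty$. So the supremum is a finite convex function of $y$ with derivative $K_X(y)$. Finally $L(yX)\to0$ as $y\to0$, since $yx_{\min}\le L(yX)\le yEX$.

(b) For $y<\bar y_X$, put $z=K_X(y)$ and $\mu_j=E(X-z)^{-j}$. Then $\mu_1=y$ and $K_X'(y)=1/\mu_2$. Also $\rho=1/[y(X-z)]$, so that $\chi(yX)=1-\mu_1^2/\mu_2$. This gives the formula. For $y>\bar y_X$ we have $K_X'=0$ and $\chi=1$.

(c) The ratio $\mu_1^2/\mu_2$ tends to $1$ as $z\to-\infty$. Its derivative in $z$ is $2\mu_1(\mu_2^2-\mu_1\mu_3)/\mu_2^2$. By the Cauchy–Schwarz inequality this is negative, unless $X$ is constant, in which case it is zero.

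(d) The equation $E(1+X-\eta)^{-1}=1$ has a root in $[x_{\min},x_{\max}]$. At this root $0<\rho\le1/(1-\operatorname{osc}X)$. Since $E\rho=1$, we get $E\rho^2\le1/(1-\operatorname{osc}X)$. □

Formula (5) and Lemma 4(a) give additivity for very small stakes. The next result finds how far it extends. Locating the edge of a free sum at a critical point of the inverse Cauchy transform is a standard device; see, e.g., Lehner [2001].

**Theorem 2.** *Let $X_1,\dots,X_m$ be bounded, and let $Z=X_1\boxplus\dots\boxplus X_m$. Then*

$$L(Z)\ge\sum_iL(X_i).$$

*If all the $X_i$ are interior, equality holds if and only if $\sum_i\chi(X_i)\le1$. In particular, equality holds when $\sum_i\operatorname{osc}X_i<1$.*

**Proof.** Put

$$\sigma(y)=\sum_i\chi(yX_i),\qquad y_0=\sup\{y:\sigma(y)<1\}\in(0,\infty],\qquad \tilde K(y)=\sum_iR_{X_i}(y)-\frac1y .$$

The function $\tilde K$ is continuous. By Lemma 4(b), $\tilde K'(y)=(1-\sigma(y))/y^2$ except at finitely many points. Since $y_0\le\min_i\bar y_{X_i}$, the function $\tilde K$ is analytic with positive derivative on $(0,y_0)$. It is nonincreasing beyond $y_0$.

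By (5) and analytic continuation, $K_Z=\tilde K$ on $(0,\min(y_0,\bar y_Z))$. We claim that $\bar y_Z\ge y_0$.

Suppose not. Then $\tilde K(\bar y_Z)=z_{\min}$ and $\tilde K'(\bar y_Z)>0$. The local inverse of $\tilde K$ continues $G_Z$ holomorphically to a disc about $z_{\min}$, with real values on the real axis. By Stieltjes inversion, $Z$ has no mass near $z_{\min}$. This contradicts the definition of $z_{\min}$.

Thus $K_Z=\tilde K$ on $(0,y_0)$. Beyond $y_0$ we have $K_Z\ge\tilde K$, because $K_Z$ is nondecreasing. Lemma 4(a) now gives

$$L(Z)-\sum_iL(X_i)=\int_0^1\big(K_Z-\tilde K\big)\,dy\ \ge0 .$$

Let all the $X_i$ be interior. If $\sigma(1)\le1$, Lemma 4(c) gives $y_0\ge1$, and the integral vanishes. If $\sigma(1)>1$, then $\sigma>1$ on an interval $(1-\varepsilon,1)$. There $\tilde K$ is strictly decreasing, so $K_Z>\tilde K$ and the integral is positive. The last assertion follows from Lemma 4(d). □

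## 6. THE CLASSIFICATION THEOREM

**Theorem 3.** *Let $0<\delta\le\infty$ and $u\in U_\delta$. A sum rule satisfying (M) and (A) exists if and only if $u$ is of type (Q), (E) or (L). Moreover:*

*(a) in case (Q), a rule satisfying (M) satisfies (A) exactly when it adds means and variances;*

*(b) in case (E), the only such rule is ordinary convolution;*

*(c) in case (L), the only such rule is free convolution.*

**Proof.** Necessity is Theorem 1. Both convolutions satisfy (M) and add means. By Proposition 1 it remains to examine $D$.

(a) Here $D(X)=\frac12\operatorname{Var}X$, which proves the assertion. Ordinary convolution is one such rule.

(b) Here $\ell(t)=\theta^{-2}(e^{-\theta t}-1+\theta t)$, and minimizing in (3) gives

$$D(X)=\theta^{-2}\log Ee^{-\theta(X-EX)} .$$

This is additive over independent sums. Conversely, (A) determines the mean of $X\oplus Y$ and its Laplace transform on an interval. Hence it determines the law.

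(c) Here $\ell(t)=\theta^{-2}(\theta t-\log(1+\theta t))$, so that

$$D(X)=\theta^{-2}\big(\theta EX-L(\theta X)\big).$$

In the range of (A) we have $\operatorname{osc}(\theta yX)+\operatorname{osc}(\theta yY)<|\theta|\delta\le1$. So Theorem 2 gives (A) for $\boxplus$.

Conversely, let $Z=X\oplus Y$. Condition (A) determines $EZ$, and it determines $L(y\theta Z)$ for small $y\ge0$. By Lemma 4(a) it determines $R_{\theta Z}$ near $0$, and therefore the law of $Z$. □

**Corollary 1.** *Let $u\in U_\infty$. A sum rule satisfying (M) makes $S$ additive at all stakes if and only if*

$$u(t)=(1-\lambda)t+\lambda\,\frac{1-e^{-\theta t}}{\theta},\qquad\theta>0,\quad0<\lambda\le1.$$

*The rule is then ordinary convolution.*

**Proof.** Case (L) cannot occur when $\delta=\infty$. The requirement $u'>0$ on $\mathbb R$ excludes (Q). In case (E) it is equivalent to $\theta>0$ and $\lambda=r_0/\theta\le1$. □

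We next examine the hypotheses. The special form of $S$ is less of a restriction than it appears, since it is forced within a much wider class of two-stage criteria.

**Proposition 2.** *Let $f(\eta,x)$ be continuous on $\{|x-\eta|<\delta\}$, with $f(x,x)=x$ and $f(\eta,x)<x$ for $\eta\ne x$. For $\operatorname{osc}X<\delta$ put*

$$C(X)=\max_{x_{\min}\le\eta\le x_{\max}}Ef(\eta,X).$$

*Suppose a sum rule satisfies (M), and satisfies (A) with $C$ in place of $S$. Then $f(\eta,x)=\eta+u(x-\eta)$, where $u=f(0,\cdot)$. In particular, Theorem 3 applies whenever $f(0,\cdot)\in U_\delta$.*

**Proof.** For a constant $s$, condition (M) gives $s\oplus Y=Y+s$. Then (A) gives $C(Y+s)=C(Y)+s$.

Let $Y_q$ equal $x$ with probability $q$ and $s$ otherwise, and let $\eta_q$ attain $C(Y_q)$. By compactness and the strict inequality assumed for $f$, we have $\eta_q\to s$ as $q\to0$. Furthermore

$$(1-q)s+qf(s,x)\ \le\ C(Y_q)\ \le\ (1-q)s+qf(\eta_q,x).$$

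Hence $(C(Y_q)-s)/q\to f(s,x)-s$. Applying this also to $Y_q-s$ yields $f(s,x)-s=f(0,x-s)$. □

**Remark 2.** For a smooth, increasing, strictly concave utility $v$ on $\mathbb R$, the classical certainty equivalent $v^{-1}Ev(X)$ has the above form, with

$$f(\eta,x)=\eta+\frac{v(x)-v(\eta)}{v'(\eta)} .$$

Proposition 2 then forces $-v''/v'$ to be constant. So the logarithmic alternative does not exist for the classical certainty equivalent. It needs the optimized one.

Condition (M), on the other hand, cannot be dropped. The next example combines the Markov–Krein transform (Kerov [1998]) with a formula from conditionally free convolution (Bożejko, Leinert and Speicher [1996]).

**Example 1.** Let $u(t)=2t-(1+t)\log(1+t)$. Then $u\in U_1$ and $k(t)=\log(1+t)$, so $u$ is not of type (Q), (E) or (L). We show that for all bounded $X_1,X_2$ there is nevertheless a bounded $Z$ with

$$S(yZ)=S(yX_1)+S(yX_2)\qquad\text{for all sufficiently small }y\ge0 .$$

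The function $F_X(z)=\exp E\log(z-X)$ maps the upper half-plane $\mathbb C^+$ into itself. Near infinity it is analytic, real on the real axis, and equal to $z+O(1)$. Hence $1/F_X(z)=E(z-X^\circ)^{-1}$ for a bounded law $X^\circ$. For small $y>0$, the equation $Ek(yX-\eta)=0$ gives

$$\eta(yX)=yR_{X^\circ}(y). \tag{11}$$

Let $F$ be the reciprocal Cauchy transform of $X_1^\circ\boxplus X_2^\circ$. By subordination (Biane [1998], Belinschi and Bercovici [2007]) there are analytic maps $\omega_i:\mathbb C^+\to\mathbb C^+$ with

$$F=F_{X_1}\circ\omega_1=F_{X_2}\circ\omega_2=\omega_1+\omega_2-z .$$

Put $H_i=F_{X_i}/F_{X_i}'=1/E(z-X_i)^{-1}$. As a reciprocal Cauchy transform, it satisfies $\operatorname{Im}H_i(z)\ge\operatorname{Im}z$. Differentiating the last display gives

$$\frac{F'}{F}\,\big[H_1(\omega_1)+H_2(\omega_2)-F\big]=1 .$$

The bracket has imaginary part at least $\operatorname{Im}z$, so $F'/F$ maps $\mathbb C^+$ into the lower half-plane. Near infinity it is analytic, real on the real axis, and equal to $1/z+O(z^{-2})$. It is therefore the Cauchy transform of a bounded law $Z$, and $F_Z=F$.

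By (5) and (11), $\eta(yZ)=\eta(yX_1)+\eta(yX_2)$ for small $y$. Taking first order terms shows that means add.

Finally, let $W=yX-\eta(yX)$ and $d(y)=D(yX)$. Since $Ek(W)=0$, we have $yd'(y)=E[(1+W)\log(1+W)]=d(y)+EW$. Consequently

$$D(yX)=y\int_0^y\frac{sEX-\eta(sX)}{s^2}\,ds .$$

So $D$ adds as well, and the claim follows from (3). □

## 7. A PENALTY FUNCTION FOR FREE CONSTRAINTS

We return to (SP). Fix $x$, and assume that the variables $X_i=g_i(x,b_i)$ are bounded. By Theorem 3, the rule that goes with logarithmic utility is free convolution. The corresponding joint and individual penalties are

$$\Pi(x)=\sup_{y\ge0}L(y_1X_1\boxplus\dots\boxplus y_mX_m),\qquad \Pi^i(x)=\sup_{y_i\ge0}L(y_iX_i).$$

**Theorem 4.** *One always has $\Pi(x)\ge\sum_i\Pi^i(x)$. Suppose that each $\Pi^i(x)$ is attained at some $y_i^*$ for which $y_i^*X_i$ is interior. Then*

$$\Pi(x)=\sum_{i=1}^m\Pi^i(x)\qquad\text{if and only if}\qquad\sum_{i=1}^m\chi(y_i^*X_i)\le1 .$$

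**Proof.** Put $w(y)=L(y_1X_1\boxplus\dots\boxplus y_mX_m)$ and $\tilde w(y)=\sum_iL(y_iX_i)$. By Theorem 2 we have $w\ge\tilde w$, which gives the inequality. If $\sum_i\chi(y_i^*X_i)>1$, the same theorem gives $w(y^*)>\tilde w(y^*)$, so the inequality is strict.

Now suppose $\sum_i\chi(y_i^*X_i)\le1$. With the operators $A_i$ of Section 2,

$$w(y)=\sup_\eta\Big\{\eta+\tau\log\Big(1-\eta+\sum_iy_iA_i\Big)\Big\}.$$

The logarithm is operator concave, so the supremand is jointly concave in $(\eta,y)$. Hence $w$ is concave. By Lemma 4(a), $\tilde w$ is continuously differentiable on $\mathbb R^m_+$.

Let $0<s<1$. By Lemma 4(c), we have $\sum_i\chi(y_iX_i)<1$ for all $y\ge0$ near $sy^*$. So $w=\tilde w$ there, and concavity gives

$$w(y)\le\tilde w(sy^*)+\nabla\tilde w(sy^*)^T(y-sy^*)\qquad\text{for all }y\ge0 .$$

Let $s\uparrow1$. Since $y^*$ maximizes $\tilde w$ on $\mathbb R^m_+$, we have $\nabla\tilde w(y^*)^T(y-y^*)\le0$. Therefore $w(y)\le\tilde w(y^*)=\sum_i\Pi^i(x)$. □

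Both the value of the penalty and the test for its splitting are thus obtained from $m$ one-dimensional problems.

**Example 2.** Let $X_i$ have the semicircle law with mean $m_i$ and variance $\sigma_i^2>0$. The free sum of the $y_iX_i$ is semicircular, with mean $\mu=\sum y_im_i$ and variance $s^2=\sum y_i^2\sigma_i^2$. For this law $R(t)=\mu-s^2t$ when $t\le1/s$, and the lower endpoint of the support is $\mu-2s$. By Lemma 4(a),

$$w(y)=\begin{cases}\mu-s^2/2,&s\le1,\\ \mu+\tfrac32-2s+\log s,&s\ge1.\end{cases}$$

Put $Q=\sum_i[\max(0,m_i)]^2/\sigma_i^2$. If $Q=0$, the penalty vanishes. Otherwise the largest $\mu$ for a given $s$ is $s\sqrt Q$, and maximizing over $s$ gives

$$\Pi(x)=\begin{cases}Q/2,&Q\le1,\\ \tfrac12-\log(2-\sqrt Q),&1<Q<4,\\ +\infty,&Q\ge4.\end{cases}$$

The first line is the mean-variance penalty that [BT] obtain as a second order approximation. For free semicircular constraints it is exact up to $Q=1$, and it is too small beyond that point. □
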